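# LOCAL MINIMAX OPTIMALITY OF COMBINED IMPORTANCE AND RESAMPLING WEIGHTS FOR NONATOMIC BLACK-BOX SIMULATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectation of a bounded vector-valued functional of a Markov chain, over a fixed horizon, is to be estimated from $T$ calls to a black-box sampler of a nonatomic transition kernel. Among all algorithms, the minimax mean square error over a small uniform neighbourhood of the kernel is shown to be asymptotically $L^2/T$. Here $L$ is the expected sum of the conditional standard deviations of the Doob martingale of the functional. The bound is attained by a stratified particle scheme with resampling weights and importance weights, which needs no knowledge of the kernel. The constant $L^2$ is a path-space quantity, and it can exceed the classical information bound for Markov chains by a factor exponential in the horizon. In the same local minimax sense, the variance inflation caused by reweighting a reference particle system cannot be removed. Nor can the quadratic error growth of additive smoothing in mixing nondegenerate models.

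## INTRODUCTION

Consider a Markov chain $\{X_k\}$ with transition kernel $P$, and Feynman–Kac distributions

$$\langle\gamma_n^a,\phi\rangle=\mathbb E\Big[\phi(X_n)\prod_{k=1}^nW_k^a(X_{k-1},X_k)\Big]$$

attached to a reference model and to several alternate models. Le Gland [11] approximates them all with one particle system. Each weight is factorized as $W_k=W_k^{\rm imp}W_k^{\rm red}$. The second factor drives resampling, and the first is accumulated along the ancestral lines. His asymptotic variance contains the second moment of the accumulated weight, which can grow exponentially with $n$. Two questions follow.

- What is the smallest error that such a combination of two species of weights can give?
- Can an algorithm of a different kind do better with the same simulation effort?

There is good reason to expect a positive answer to the second question. The importance weights depend on whole paths, although the chain is Markov. The classical information bound replaces them by their conditional expectations given the current state, and it can be exponentially smaller [10, 17].

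It is proved here that the answer is negative when the kernel is nonatomic and can only be sampled. Let $f$ be a bounded vector-valued function of the path $X_{1:n}$, with $n$ fixed, and let

$$H_k=\mathbb E[f\mid X_{1:k}]\qquad\text{and}\qquad L=\sum_{k=1}^n\mathbb E\sqrt{\operatorname{var}(H_k\mid X_{1:k-1})}.$$

Let the number $T$ of simulated transitions go to infinity, and then let a uniform neighbourhood of $P$ shrink. The minimax mean square error for $\mathbb Ef$ over this neighbourhood, multiplied by $T$, converges to $L^2$. The lower bound allows bias, backtracking, regression across particles, reuse of samples across time, and simulation from states never visited. The upper bound is attained by an unbiased particle scheme with two species of weights.

Earlier optimality results concern particular families of algorithms. First-stage weights are optimized in [5], and selection potentials in [3]. For the weighted ensemble method [9], allocation proportional to a one-step standard deviation appears in [1, 18], and [18] gives a variance bound of the same form as $L^2$ within that method. The algorithm used below is a weighted ensemble in path-space, with Neyman's allocation learned from simulation as in [6].

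The main contribution is the lower bound. That information bounds may be unattainable without smoothness was discovered in [15, 16], see also [2]. Hiding information in a large state space is a familiar device in reinforcement learning [7]. The new point is that small perturbations of a Markov kernel can imitate a dense set of non-Markov perturbations, with no excess of Fisher information, even against adaptive simulation. This is what gives the exact constant.

The problem is formalized in Section 1, and the particle scheme is analyzed in Section 2. Section 3 introduces a representation in terms of hidden labels, which yields an information inequality. The main result is Theorem 4.1, and Theorem 4.3 extends it to smooth kernels in high dimension, for algorithms that restart only from visited states. Consequences for Feynman–Kac models are drawn in Section 5.

## 1. REPRESENTATION IN TERMS OF A MARTINGALE

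Let $E$ be a standard Borel space, let $o\notin E$ be a starting point, and let $P$ be a Markov kernel from $E^o=E\cup\{o\}$ to $E$. The chain starts at $X_0=o$, so that $P(o,\cdot)$ plays the role of the initial distribution. Time-dependent kernels are covered by including time in the state. The law of $X_{1:k}$ is denoted by $\eta_k$. The kernel is *nonatomic* if $P(x,\{y\})=0$ for all $x,y$.

The quantity to be estimated is

$$\Psi(P)=G(\theta(P))\qquad\text{with}\qquad\theta(P)=\mathbb E\,F(X_{1:n}),$$

where $F$ is measurable with values in a compact convex set $K\subset\mathbb R^q$, and $G$ is a $C^2$ map from a neighbourhood of $K$ to $\mathbb R^m$. The map $G$ allows for normalized distributions and log-likelihoods, when the weights are bounded away from zero.

An *algorithm* knows $F$ and $G$, and has a source of randomness $U$. At its $i$-th call it chooses $x_i\in E^o$, as a measurable function of $U$ and of the earlier answers, and it receives an answer $y_i\sim P(x_i,\cdot)$. It stops after a number $\tau$ of calls, which is a stopping time. Its estimate $\hat\Psi$ is a function of the *transcript* $(U,y_1,\dots,y_\tau)$. Neighbourhoods are defined by

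$$\mathcal B(P,\rho)=\{\text{Markov kernels }e^{u(x,y)}P(x,dy)\ :\ u\text{ measurable},\ \sup|u|\le\rho\}.$$

Set $f=G'(\theta(P))F$, and

$$H_k=\mathbb E[f\mid X_{1:k}],\qquad D_k=H_k-H_{k-1},\qquad\sigma_k^2=\mathbb E[\,|D_k|^2\mid X_{1:k-1}],\qquad L(P)=\sum_{k=1}^n\mathbb E\,\sigma_k.$$

These conditional expectations are defined everywhere, by integration against the kernel. The variance of a vector means the trace of its covariance matrix.

Fix a refining sequence $(\Pi_j)$ of finite Borel partitions of $E$ that separates points, with $\Pi_0=\{E\}$. It generates the Borel $\sigma$-field. Let $\mathcal G_k^j$ be generated by the cells of $\Pi_j$ that contain $X_1,\dots,X_k$, and let

$$L_j(P)=\sum_{k=1}^n\mathbb E\sqrt{\operatorname{var}(H_k\mid\mathcal G_{k-1}^j)}.$$

In Sections 1 and 2, constants $C$ depend only on $n$, $K$ and $G$.

**Lemma 1.1.** *As $j\to\infty$, $L_j(P)\to L(P)$. If $P'\in\mathcal B(P,\rho)$ with $\rho\le1$, then $|L(P')-L(P)|\le C\rho$ and $|L_j(P')-L_j(P)|\le C\rho$ for every $j$.*

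*Proof.* The first claim follows from martingale convergence and bounded convergence.

When $P$ is replaced by $P'$, the law of the path and its conditional laws are multiplied by densities between $e^{-2n\rho}$ and $e^{2n\rho}$. Hence $\theta$, $f$ and $H_k$ change by at most $C\rho$, uniformly. A conditional standard deviation is a conditional $L^2$ distance to the constants, so it also changes by at most $C\rho$. ∎

**Remark 1.2.** The classical calculation uses $\bar D_k=\mathbb E[D_k\mid X_{k-1},X_k]$ in place of $D_k$, and leads to

$$L^{\rm M}(P)=\sum_{k=1}^n\mathbb E\sqrt{\mathbb E[\,|\bar D_k|^2\mid X_{k-1}]}\ \le\ L(P),$$

by the Markov property and Minkowski's inequality. Indeed, let $E$ be finite, and estimate the $k$-th transition from $x$ with a fraction $\pi_k(x)$ of the calls. By the delta method, the plug-in estimator has asymptotic variance

$$\sum_{k,x}\mathbb P[X_{k-1}=x]^2\ \mathbb E[\,|\bar D_k|^2\mid X_{k-1}=x]\,/\,\pi_k(x),$$

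whose infimum over $\pi$ is $(L^{\rm M})^2$. The proof of Lemma 1.1 shows that $L^{\rm M}$ is continuous as well.

## 2. PARTICLE APPROXIMATION WITH LEARNED RESAMPLING WEIGHTS

The *strata* at step $k$ are the products $A\subset E^{k-1}$ of cells of $\Pi_j$, with a single stratum for $k=1$. Let $Q$ be the total number of strata over the $n$ steps. For a large budget $T$, let $j=j(T)$ be the largest index $j\le T$ such that $Q\le T^{1/20}$. Then $j(T)\to\infty$.

Suppose that positive integers $N_k(A)$ are given, and let $\hat\eta_0$ be the unit mass at the empty path. Given $\hat\eta_{k-1}=\sum_iv^i\delta_{\xi^i}$, the distribution $\hat\eta_k$ is built as follows. For each stratum $A$ with $\hat\eta_{k-1}(A)>0$,

- draw $N_k(A)$ paths independently from $\hat\eta_{k-1}(\cdot\mid A)$,
- extend each of them by one call to the simulator,
- give each new path the mass $\hat\eta_{k-1}(A)/N_k(A)$.

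The estimate is $\hat\Psi=G(\langle\hat\eta_n,F\rangle)$. If $N_k$ is the number of new paths, then for $\xi^i\in A$

$$v^i=u^iw^i\qquad\text{with}\qquad w^i=\frac{N_k(A)}{N_k}\,\frac{v^i}{\hat\eta_{k-1}(A)}\qquad\text{and}\qquad u^i=\frac{N_k\,\hat\eta_{k-1}(A)}{N_k(A)}.$$

Thus $\sum_iw^i=\sum_iu^iw^i=1$. Particle $i$ has $N_kw^i$ offspring on average, and they inherit the importance weight $u^i$. This is the combined scheme of [11], with resampling done within strata. The factorization depends on the current particle distribution, as proposed in the conclusion of that paper.

The numbers $N_k(A)$ are chosen by a pilot run. Let

$$\varsigma_k(A)=\eta_{k-1}(A)\sqrt{\operatorname{var}(H_k\mid X_{1:k-1}\in A)},\qquad\text{so that}\qquad\sum_{k,A}\varsigma_k(A)=L_j(P).$$

Let $X^{(k)}$ agree with $X$ up to time $k$ and continue independently afterwards. With $1_A=1_A(X_{1:k-1})$,

$$\varsigma_k(A)^2=\mathbb E[1_A]\ \mathbb E[1_A\,f(X)\cdot f(X^{(k)})]-|\mathbb E[1_Af(X)]|^2.\tag{1}$$

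The pilot run simulates $\lfloor\sqrt T\rfloor$ independent copies of $(X,X^{(1)},\dots,X^{(n)})$, each with at most $n^2$ calls. In (1), replace all expectations by empirical means, including $\theta(P)$ in the definition of $f$. Let $\hat\varsigma_k(A)^2$ be the positive part of the result. Finally set

$$a_k(A)=\hat\varsigma_k(A)+T^{-1/8},\qquad\Sigma=\sum_{k,A}a_k(A),\qquad N_k(A)=\lceil T_1\,a_k(A)/\Sigma\rceil,$$

where $T_1=T-n^2\sqrt T-Q$. At most $T$ calls are made in all, each at $o$ or at an earlier answer.

**Theorem 2.1.** *For $T$ large enough and for every kernel $P$, the random probability distribution $\hat\eta_n$ has mean $\eta_n$, and*

$$T\,\mathbb E_P|\hat\Psi-\Psi(P)|^2\le L_{j(T)}(P)^2+C\,T^{-1/40}.$$

*Consequently, for $0\le\rho\le1$,*

$$\limsup_{T\to\infty}\ \sup_{P'\in\mathcal B(P,\rho)}T\,\mathbb E_{P'}|\hat\Psi-\Psi(P')|^2\le L(P)^2+C\rho.$$

*Proof.* Since $\Sigma\le CQ$, every $N_k(A)$ is at least $N_*=T^{4/5}$ for large $T$. Condition first on the pilot run.

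For $g$ bounded on $E^k$, write $Pg$ for its integral in the last variable. Given the past, $\langle\hat\eta_k,g\rangle$ has mean $\langle\hat\eta_{k-1},Pg\rangle$. Hence $\langle\hat\eta_k-\eta_k,g\rangle$ is a sum of $k$ martingale increments, which proves unbiasedness.

If $|g|\le1$, the increment at step $p$ is conditionally a sum of independent centred variables. Each stratum $A$ contributes $N_p(A)$ of them, bounded by $2\hat\eta_{p-1}(A)/N_p(A)$. The squares of these bounds add up to at most $4/N_*$. Hoeffding's inequality gives

$$\|\langle\hat\eta_k-\eta_k,g\rangle\|_4\le C\,N_*^{-1/2}.\tag{2}$$

Let $g_A=1_A\,P|H_k-c_A|^2$, where $c_A=\mathbb E[f\mid X_{1:k-1}\in A]$, or $c_A=0$ if $A$ is negligible. The $k$-th increment of $\langle\hat\eta_n-\eta_n,f\rangle$ has conditional variance at most

$$\sum_A\hat\eta_{k-1}(A)\,\langle\hat\eta_{k-1},g_A\rangle\,/\,N_k(A).$$

Now $\eta_{k-1}(A)\langle\eta_{k-1},g_A\rangle=\varsigma_k(A)^2$, and by (2) the two random factors have covariance at most $C/N_*$. Therefore, given the pilot run,

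$$T_1\,\mathbb E|\langle\hat\eta_n-\eta_n,f\rangle|^2\le\Sigma\sum_{k,A}\frac{\varsigma_k(A)^2+C/N_*}{a_k(A)}\le\Sigma^2+CQ\,T^{1/8}\sum_{k,A}\Big(|\varsigma_k(A)^2-\hat\varsigma_k(A)^2|+\frac1{N_*}\Big).$$

All the variables averaged in the pilot run are bounded, and $G'$ is Lipschitz on $K$. Hence

$$\mathbb E|\hat\varsigma_k(A)-\varsigma_k(A)|^2\le\mathbb E|\hat\varsigma_k(A)^2-\varsigma_k(A)^2|\le C\,T^{-1/4},$$

and $\|\Sigma\|_2\le L_j+CQ\,T^{-1/8}$. Averaging over the pilot run yields

$$T\,\mathbb E|\langle\hat\eta_n-\eta_n,f\rangle|^2\le L_j^2+CQ^2T^{-1/8}\le L_j^2+C\,T^{-1/40}.$$

By Taylor's formula and (2), the difference $\hat\Psi-\Psi(P)-\langle\hat\eta_n-\eta_n,f\rangle$ has $L^2$ norm at most $C/N_*$. This proves the first bound, and Lemma 1.1 gives the second. ∎

## 3. REPRESENTATION IN TERMS OF HIDDEN LABELS

From now on $P$ is nonatomic. Almost surely, each answer then differs from every point met before it.

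A call at $o$ is *rooted*, with depth $1$ and empty history. Suppose that a rooted call has depth $k<n$, history $z_{1:k-1}$ and answer $z_k$. Then any later call at $z_k$ is rooted, with depth $k+1$ and history $z_{1:k}$. All other calls are unrooted.

The aim is to perturb each rooted call in a way that depends on its history, although a kernel sees only the current state. The directions of perturbation are built from

- a finite family $(\varphi_a)$ of nonnegative measurable functions on $E$, with sum $1$,
- for each word $\alpha=a_1\cdots a_p$ of length $0\le|\alpha|\le n-1$, a bounded measurable function $\beta_\alpha:E^o\times E\to\mathbb R^m$, with $\int\beta_\alpha(x,y)P(x,dy)=0$ for all $x$.

With $\varphi_\alpha(z_{1:p})=\prod_l\varphi_{a_l}(z_l)$ and $z_0=o$, the associated *elementary score* is

$$b_k(z_{1:k})=\sum_{|\alpha|=k-1}\varphi_\alpha(z_{1:k-1})\,\beta_\alpha(z_{k-1},z_k),\qquad k=1,\dots,n.$$

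Define

$$\iota_k=P|b_k|^2,\qquad J=\sum_{k=1}^n\mathbb E[D_kb_k^\top],\qquad I=\sum_{\text{rooted calls}}\iota_{\text{depth}}(\text{history}).$$

**Lemma 3.1.** *Let $b_k^*\in L^2(\eta_k;\mathbb R^m)$ satisfy $Pb_k^*=0$ for $k=1,\dots,n$. Then $(b_k^*)$ is a limit in $L^2$ of elementary scores. If $P|b_k^*|^2\le1$, these can be chosen with $\iota_k\le1$ everywhere.*

*Proof.* Take for $(\varphi_a)$ the indicators of the cells of $\Pi_j$. For large $j$, the function $b_k^*$ is close in $L^2$ to some $\sum_\alpha\varphi_\alpha(z_{1:k-1})\tilde\beta_\alpha(z_k)$ with bounded $\tilde\beta_\alpha$. Set $\beta_\alpha(x,y)=\tilde\beta_\alpha(y)-P\tilde\beta_\alpha(x)$. For the second claim, divide also by $\max(1,\|\beta_\alpha(x,\cdot)\|)$, the norm being that of $L^2(P(x,\cdot))$.

For each history, both operations are projections onto closed convex subsets of this space that contain $b_k^*(z_{1:k-1},\cdot)$. They do not increase the error. ∎

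Fix an elementary score and $r>0$. Constants may now depend on both, but not on $T$ or on the parameter $t\in[-r,r]^m$. Let

$$\delta=T^{-1/(2n)}\qquad\text{and}\qquad B=\log^2T.$$

A *label* is a vector $\lambda=(\lambda_\alpha)$, with one component in $\mathbb R^m$ for each word. Let $\nu$ denote the law, and also the density, of a label with independent standard logistic coordinates. Fix a smooth compactly supported function $\kappa_0:\mathbb R\to[-2,2]$ equal to the identity on $[-1,1]$, and let $\kappa=B\,\kappa_0(\cdot/B)$ act coordinatewise. Define

$$e(x,\lambda,y)=\sum_\alpha\delta^{\,n-|\alpha|}\,\kappa(\lambda_\alpha)\cdot\beta_\alpha(x,y),\qquad\Delta_{\alpha a}(\lambda,y)=\varphi_a(y)\,\kappa(\lambda_\alpha),\qquad\Delta_\emptyset=0,$$

and

$$\ell(x,\lambda,y,\lambda')=(1+e(x,\lambda,y))\ \frac{\nu(\lambda'-\delta\Delta(\lambda,y))}{\nu(\lambda')}.$$

Then $\ell\,P(x,dy)\,\nu(d\lambda')$ has total mass one. Since $\log\nu$ is Lipschitz, for large $T$

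$$|e|\le C\delta B\qquad\text{and}\qquad|\log\ell|\le C\delta B,\qquad\text{where }\delta B\to0.\tag{3}$$

The *labelled experiment* with parameter $t$ runs as follows.

- The point $o$ has the label $\lambda^t$, with component $t$ at the empty word and $0$ elsewhere.
- A queried point of $E$ that has not been met before receives an independent label with law $\nu$.
- A call at a point $x$ with label $\lambda$ draws $(y,\lambda')$ from $\ell\,P(x,dy)\,\nu(d\lambda')$. The point $y$ receives the label $\lambda'$, and the algorithm sees only $y$.

Write $\tilde{\mathbb E}_t$ for expectation in this experiment, and $\theta_t$ for the mean of $F$ along one path simulated from $o$.

**Lemma 3.2.** *Consider algorithms, indexed by $T$, that make at most $T^2$ calls and satisfy $\limsup_TT^{-1}\sup_t\tilde{\mathbb E}_tI\le\bar I$. If $\Gamma$ is at least the squared diameter of $J[-r,r]^m$, then*

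$$\liminf_{T\to\infty}\ \sup_t\ \tilde{\mathbb E}_t\min(T|\hat\Psi-G(\theta_t)|^2,\Gamma)\ \ge\ \frac{(\operatorname{tr}J)^2}{\bar I+m\pi^2/r^2}.$$

*Proof.* Draw in advance independent noise variables $\zeta_i,\zeta_i'$ with law $\nu$, for $i\le T^2$. Use $\zeta_i'$ as the label of $x_i$ if this point is new. Draw $y_i$ from $(1+e)P(x_i,\cdot)$, and give it the label $\zeta_i+\delta\Delta(\lambda(x_i),y_i)$.

The labels are now functions of $t$, the noise and the transcript. Given the noise, the transcript has density

$$p_t=\prod_{i\le\tau}\big(1+e(x_i,\lambda(x_i),y_i)\big)$$

with respect to its law under $P$.

Let $\Omega$ be the event that all noise coordinates lie in $[-B/2,B/2]$. Its probability does not depend on $t$, and equals $1-O(T^2e^{-B/2})$. On $\Omega$, for large $T$, all label coordinates lie in $[-B,B]$, so $\kappa$ acts as the identity.

By induction on $k$, the answer $z_k$ to a rooted call of depth $k$ then has label

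$$\lambda_\alpha(z_k)=\lambda^0_\alpha(z_k)+1_{|\alpha|=k}\ \delta^k\,\varphi_\alpha(z_{1:k})\ t,$$

where the first term does not depend on $t$. The labels of all other points of $E$ do not depend on $t$. Since $\delta^n=T^{-1/2}$, it follows that on $\Omega$

$$e(x_i,\lambda(x_i),y)=e_i^0(y)+T^{-1/2}\,t\cdot b(i,y).\tag{4}$$

Here $e^0_i$ does not depend on $t$. The vector $b(i,y)$ equals $b_k(z_{1:k-1},y)$ for a rooted call with history $z_{1:k-1}$, and it is zero for an unrooted call.

Apply (4) first to a single path. By (3),

$$\sqrt T\,(p_t-p_0)=\sum_k t\cdot b_k+O(\delta B)\quad\text{on }\Omega.$$

The complement of $\Omega$ contributes $o(T^{-1/2})$ to $\theta_t$. Also $\theta_0\to\theta(P)$, and $\mathbb E[fb_k^\top]=\mathbb E[D_kb_k^\top]$. Hence, uniformly in $t$,

$$\sqrt T\,(G(\theta_t)-G(\theta_0))=Jt+o(1).\tag{5}$$

Apply (4) next to the algorithm. Given noise in $\Omega$,

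$$\nabla_t\log p_t=T^{-1/2}\sum_{i\le\tau}\frac{b(i,y_i)}{1+e(x_i,\lambda(x_i),y_i)}$$

is a sum of martingale increments, because $Pb_k=0$. It is therefore centred, and

$$\tilde{\mathbb E}_t[\,|\nabla_t\log p_t|^2\mid\Omega]\le\frac{\tilde{\mathbb E}_t[I\mid\Omega]}{T\,(1-C\delta B)}\le\bar I+o(1).$$

The proof ends with the van Trees argument [8]. Give $t$ the prior density $\varpi(t)=\prod_lr^{-1}\cos^2(\pi t_l/2r)$, for which $\int|\nabla\log\varpi|^2\varpi=m\pi^2/r^2$. Let $\hat u$ be the projection of $\sqrt T(\hat\Psi-G(\theta_0))$ onto the convex set $J[-r,r]^m$. Integration by parts gives

$$\int(\hat u-Jt)\cdot\nabla_t(\varpi p_t)\,dt=\operatorname{tr}J\int\varpi p_t\,dt.$$

Integrate over the transcript and over the noise conditioned on $\Omega$, and apply the Cauchy–Schwarz inequality. This yields

$$(\operatorname{tr}J)^2\le\Big(\int\tilde{\mathbb E}_t[\,|\hat u-Jt|^2\mid\Omega]\,\varpi(t)\,dt\Big)\Big(\bar I+\frac{m\pi^2}{r^2}+o(1)\Big).$$

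Finally, (5) gives $|\hat u-Jt|^2\le\min(T|\hat\Psi-G(\theta_t)|^2,\Gamma)+o(1)$, and the probability of $\Omega$ tends to one. ∎

The labelled experiment is not generated by a kernel on $E$. It is, however, a limit of mixtures of experiments that are. For a measurable field of labels $\Lambda$ on $E$, extended by $\Lambda(o)=\lambda^t$, let

$$P^\Lambda(x,dy)=\frac{\ell(x,\Lambda(x),y,\Lambda(y))}{Z(x)}\,P(x,dy),\tag{6}$$

where $Z(x)$ is the normalizing constant. By (3), $P^\Lambda\in\mathcal B(P,C\delta B)$.

**Lemma 3.3.** *Fix a large $T$, a parameter $t$, and an algorithm with a bounded number of calls. Let $\Lambda_j$ be constant on the cells of $\Pi_j$, with independent values of law $\nu$. As $j\to\infty$, the law of the transcript under $P^{\Lambda_j}$, averaged over $\Lambda_j$, converges in total variation to its law in the labelled experiment. Moreover $\theta(P^{\Lambda_j})\to\theta_t$ in $L^2$.*

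*Proof.* Fix $x$ and condition on $\Lambda_j(x)$. The cells $A$ that do not contain $x$ make independent contributions to $Z(x)$, bounded by $CP(x,A)$ and with means $\int_A(1+e)\,P(x,dy)$. Since $P(x,\cdot)$ is nonatomic, both $\sum_AP(x,A)^2$ and the mass of the cell of $x$ tend to zero. Hence $Z(x)\to1$ in probability.

With respect to its law under $P$, the averaged law of the transcript has density

$$q_j=\mathbb E_{\Lambda_j}\prod_{i\le\tau}\frac{\ell(x_i,\Lambda_j(x_i),y_i,\Lambda_j(y_i))}{Z(x_i)}.$$

In the labelled experiment, the density is

$$q=\mathbb E_\lambda\prod_{i\le\tau}\ell(x_i,\lambda(x_i),y_i,\lambda(y_i)),\tag{7}$$

where the distinct points of $E$ in the transcript carry independent labels with law $\nu$. This formula uses the fact that every answer is a new point.

For a fixed transcript, its distinct points lie in distinct cells once $j$ is large. Thus $q_j\to q$ pointwise and boundedly, which proves the first claim.

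Apply this claim to the algorithm that simulates two paths $X,X'$ from $o$. They are independent given $\Lambda_j$, and also in the labelled experiment. Testing against $F(X)$ and $F(X)\cdot F(X')$ gives $\mathbb E\,\theta(P^{\Lambda_j})\to\theta_t$ and $\mathbb E|\theta(P^{\Lambda_j})|^2\to|\theta_t|^2$. ∎

**Proposition 3.4.** *Let $P$ be nonatomic, and fix $\rho>0$ and an elementary score. Consider algorithms that make at most $T^2$ calls, and let $\bar I>0$ satisfy*

$$\limsup_{T\to\infty}\ T^{-1}\sup_{P'\in\mathcal B(P,\rho)}\mathbb E_{P'}I\le\bar I.$$

*Then*

$$\lim_{\Gamma\to\infty}\ \liminf_{T\to\infty}\ \sup_{P'\in\mathcal B(P,\rho)}\mathbb E_{P'}\min(T|\hat\Psi-\Psi(P')|^2,\Gamma)\ \ge\ (\operatorname{tr}J)^2/\bar I.$$

*Proof.* For large $T$, all kernels (6) lie in $\mathcal B(P,\rho)$. For fixed $T$, the variable $I$ is bounded, and the truncated loss is bounded and Lipschitz in the target. By Lemma 3.3, their expectations in the labelled experiment are at most the corresponding suprema over $\mathcal B(P,\rho)$. Apply Lemma 3.2, and let $\Gamma$ and then $r$ go to infinity. ∎

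## 4. THE LOCAL MINIMAX RISK

Let

$$\mathcal R_T(\rho)=\inf\ \sup_{P'\in\mathcal B(P,\rho)}T\,\mathbb E_{P'}|\hat\Psi-\Psi(P')|^2,$$

where the infimum is over all algorithms with $\mathbb E_{P'}\tau\le T$ for every $P'\in\mathcal B(P,\rho)$. These algorithms may even depend on the centre $P$.

**Theorem 4.1.** *Let $P$ be nonatomic, and let $n$, $F$, $G$ be fixed as in Section 1. For every $0<\rho\le1$,*

$$L(P)^2\ \le\ \liminf_{T\to\infty}\mathcal R_T(\rho)\ \le\ \limsup_{T\to\infty}\mathcal R_T(\rho)\ \le\ L(P)^2+C\rho,$$

*where $C$ depends only on $n$, $K$ and $G$. The upper bound is achieved by the particle scheme of Section 2, which depends on neither $P$ nor $\rho$.*

*Proof.* The upper bound is Theorem 2.1.

For the lower bound, take any sequence of admissible algorithms, and interrupt them after $T^2$ calls. By Markov's inequality, this changes the truncated risk by at most $\Gamma/T$.

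Let $b_k^*=D_k/\sigma_k$, with $b_k^*=0$ where $\sigma_k=0$. Then $Pb_k^*=0$, $P|b_k^*|^2\le1$ and $\sum_k\mathbb E[D_k\cdot b_k^*]=L(P)$. Lemma 3.1 provides elementary scores with $\iota_k\le1$ and with $\operatorname{tr}J$ arbitrarily close to $L(P)$. For these scores $I\le\tau$, so Proposition 3.4 applies with $\bar I=1$. ∎

The unfavourable kernels above depend on $T$. The obstruction is nevertheless present at most fixed kernels, in the sense of category. Let $\mathcal U$ be the set of bounded measurable functions $u$ such that $e^uP$ is a Markov kernel. It is complete for the uniform distance.

**Corollary 4.2.** *Let $P$ be nonatomic. For any sequence of algorithms making at most $T$ calls, there is a dense $G_\delta$ set of $u\in\mathcal U$ such that $P'=e^uP$ satisfies*

$$\limsup_{T\to\infty}\ T\,\mathbb E_{P'}|\hat\Psi-\Psi(P')|^2\ge L(P')^2.$$

*Proof.* For fixed $T$, the scaled risk

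$$\mathcal R_T^u=T\,\mathbb E_P\Big[\,|\hat\Psi-\Psi(e^uP)|^2\prod_{i\le\tau}e^{u(x_i,y_i)}\Big]$$

is lower semicontinuous in $u$, by Fatou's lemma. By Lemma 1.1, the set $\bigcup_{T\ge l}\{u:\mathcal R_T^u>L(e^uP)^2-1/l\}$ is open for each $l$. It is dense, by Theorem 4.1 applied at each centre $e^uP$. Baire's theorem concludes the proof. ∎

In particular, if $L^{\rm M}(P)<L(P)$, no sequence of algorithms attains the classical bound at every kernel near $P$.

The same lower bound holds for smooth perturbations, provided the dimension is large.

**Theorem 4.3.** *Let $E$ be the $d$-dimensional torus, and let $P$ have a density of class $C^s$, where $s\ge1$ is an integer and $d>4sn$. Consider algorithms that make at most $T$ calls, each at $o$ or at an earlier answer. Then for every $\rho>0$,*

$$\liminf_{T\to\infty}\ \sup_{u\in\mathcal U,\ \|u\|_{C^s}\le\rho}T\,\mathbb E_{e^uP}|\hat\Psi-\Psi(e^uP)|^2\ge L(P)^2.$$

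*Proof.* In the proof of Lemma 3.1, mollify $\varphi_a$ and $\tilde\beta_\alpha$. Replace the normalizing factor by a slightly smaller smooth function of $\|\beta_\alpha(x,\cdot)\|^2$. Each $b_k$ is a convex combination of the $\beta_\alpha$, so $\iota_k\le1$ still holds. By bounded convergence, this gives scores with ingredients of class $C^s$ and with $\operatorname{tr}J$ arbitrarily close to $L(P)$. It remains to find a smooth substitute for Lemma 3.3. All estimates below are uniform in $t$.

Choose $2/d<\gamma<1/(2sn)$ and set $h=1/\lceil T^\gamma\rceil$. Let $\omega$ be smooth, supported in $(-1,1)^d$, with $\sum_{z\in\mathbb Z^d}\omega^2(\cdot-z)=1$. Let the coordinates of $\Lambda$ be independent copies of

$$x\mapsto\operatorname{logit}\Phi\Big(\sum_zg_z\,\omega(x/h-z)\Big).$$

Here $\Phi$ is the normal distribution function, and the $g_z$ are independent standard normal variables, with $z$ taken modulo $1/h$. Each $\Lambda(x)$ has law $\nu$, and points at mutual sup-distance at least $2h$ have independent labels.

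Let $\varepsilon=h^{d/2}\log T=o(1/T)$. Let $\mathcal E$ be the event that all $|g_z|\le\log T$ and that $\sup_x|Z(x)-1|\le\varepsilon$. For fixed $(x,\lambda)$, the integral $\int\ell(x,\lambda,y,\Lambda(y))P(x,dy)$ has mean one. It changes by $O(h^d)$ when one of the $O(h^{-d})$ variables $g_z$ is changed. By the bounded differences inequality, it deviates by more than $\varepsilon/2$ with probability at most $2e^{-c\log^2T}$. It is also uniformly Lipschitz in $(x,\kappa(\lambda))$. A union bound over a net of polynomial size shows that $\mathbb P[\mathcal E]\to1$.

The derivatives of $\operatorname{logit}\Phi$ grow at most polynomially. On $\mathcal E$, the derivatives of $\Lambda$ of order $i\le s$ are therefore $O(h^{-i}\log^CT)$. All derivatives of $\log\nu$ of positive order are bounded. Hence $\log\ell(x,\Lambda(x),y,\Lambda(y))$ has $C^s$ norm $O(\delta h^{-s}\log^CT)=o(1)$. So has $Z-1=\int(\ell-1)\,dP$. Thus, on $\mathcal E$ and for large $T$, the kernel $P^\Lambda$ lies in the required neighbourhood.

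Call a transcript *separated* if its answers are at mutual distance at least $2h$. Under every $P^\Lambda$, this has probability $1-O(T^2h^d)=1-o(1)$. On a separated transcript, $\mathbb E_\Lambda\prod_i\ell$ equals the density $q$ of (7). On $\mathcal E$, we have $\prod_iZ(x_i)^{-1}\le1+o(1)$. The averaged law of the transcript thus has a part of mass $1-o(1)$ that is dominated by $1+o(1)$ times the labelled law. The two laws are at total variation distance $o(1)$.

Let $\theta^\circ$ be $\theta(P^\Lambda)$ computed without the factors $1/Z$. On $\mathcal E$ the two differ by $O(\varepsilon)$. Two independent paths are separated except with probability $O(h^d)$. Hence $\mathbb E\theta^\circ=\theta_t+O(h^d)$ and $\mathbb E|\theta^\circ|^2=|\theta_t|^2+O(h^d)$. It follows that $\sqrt T(\theta(P^\Lambda)-\theta_t)\to0$ in probability.

The truncated risk in the labelled experiment is therefore at most the supremum in the statement, plus $o(1)$. Apply Lemma 3.2 with $\bar I=1$, and let $r\to\infty$. ∎

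## 5. APPLICATION TO FEYNMAN–KAC MODELS

For bounded weights, possibly signed, and a bounded test function $\phi$, let

$$M_k=\prod_{p\le k}W_p(X_{p-1},X_p),\qquad R_k(x,dy)=W_k(x,y)P(x,dy),\qquad h_k=R_{k+1}\cdots R_n\phi.$$

Let $v_k(x)$ be the variance of $W_k(x,\cdot)h_k$ under $P(x,\cdot)$. For $f=M_n\phi(X_n)$,

$$D_k=M_{k-1}\big(W_k(X_{k-1},X_k)\,h_k(X_k)-h_{k-1}(X_{k-1})\big).\tag{8}$$

Applying (8) to each component gives the following expression.

**Proposition 5.1.** *For the joint estimation of $\langle\gamma_n^a,\phi^a\rangle$, $a=1,\dots,m$, with bounded weights and test functions,*

$$L(P)=\sum_{k=1}^n\mathbb E\Big[\sum_{a=1}^m|M_{k-1}^a|^2\,v_k^a(X_{k-1})\Big]^{1/2}.$$

*For one model with nonnegative weights, $L(P)=\sum_k\langle\gamma_{k-1},\sqrt{v_k}\rangle$, with $\gamma_0=\delta_o$.*

The optimal constant is thus an expectation for the extended chain $(X_k,M_k)$ of [11, Section 4], in which the weights are part of the state.

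**Remark 5.2 (Signed weights).** Let $P(x,\cdot)=p_0$ for all $x$, let $\phi=1$, and let $W_k(x,y)=g(y)$ with $\langle p_0,g\rangle=1$. Suppose that $g$ is negative with positive probability, so that $c=\langle p_0,|g|\rangle>1$. Then

$$L=\sqrt{\operatorname{var}(g,p_0)}\ \frac{c^n-1}{c-1}\qquad\text{and}\qquad L^{\rm M}=\sqrt{\operatorname{var}(g,p_0)}\ (1+(n-1)c).$$

For nonatomic $p_0$, the true constant exceeds the classical one by an exponential factor.

Proposition 3.4 also applies when the simulation is prescribed and only the estimator is free. Let $W_k=W_k^{\rm imp}W_k^{\rm red}$, with corresponding products $M_k^{\rm imp}$ and $M_k^{\rm red}$. As in [11], set

$$\langle\gamma_k^0,\phi\rangle=\mathbb E[\phi(X_k)M_k^{\rm red}]\qquad\text{and}\qquad\langle\gamma_k^\square,\phi\rangle=\mathbb E[\phi(X_k)\,|M_k^{\rm imp}|^2M_k^{\rm red}].$$

The *reference particle system* has $N$ particles, moved by the simulator and resampled multinomially with the weights $W_k^{\rm red}$.

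**Theorem 5.3.** *Let $P$ be nonatomic, let $\phi$ and the weights be bounded, and let $W_k^{\rm red}$ be bounded below by a positive constant. Let $\hat\Psi$ be any estimator of $\Psi=\langle\gamma_n,\phi\rangle$ computed from the complete record of the reference particle system. For every $\rho>0$,*

$$\liminf_{N\to\infty}\ \sup_{P'\in\mathcal B(P,\rho)}N\,\mathbb E_{P'}|\hat\Psi-\Psi(P')|^2\ \ge\ V=\sum_{k=1}^n\langle\gamma_{k-1}^0,1\rangle\,\langle\gamma_{k-1}^\square,v_k\rangle.$$

*Proof.* Assume $V>0$, and let $r_k=M_k^{\rm red}/\langle\gamma_k^0,1\rangle$. The histories of the $N$ calls of depth $k$ are drawn from the particle approximation of the path distribution $r_{k-1}\eta_{k-1}$.

For test functions bounded by one, the $L^2$ error of this approximation is $O(N^{-1/2})$, uniformly in the kernel. Indeed, each sampling step adds at most $N^{-1/2}$ to the error, and each weighting step multiplies it by at most $2\sup W_k^{\rm red}/\inf W_k^{\rm red}$ [14, Section 1.1].

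Replacing $P$ by $P'\in\mathcal B(P,\rho)$ multiplies the path distribution by at most $e^{2n\rho}$. So Proposition 3.4 applies with $T=N$ and

$$\bar I=e^{2n\rho}\sum_k\mathbb E[r_{k-1}b_k^2].$$

Let $b_k$ tend to $D_k/r_{k-1}$, by Lemma 3.1. Then $J$ and $e^{-2n\rho}\bar I$ both tend to $\sum_k\mathbb E[D_k^2/r_{k-1}]$, which equals $V$ by (8). This gives the lower bound $e^{-2n\rho}V$. Since the left side is nondecreasing in $\rho$, one may let $\rho\downarrow0$ in this bound. ∎

**Remark 5.4.** For positive weights and $\phi=1$, with $\mu_k$ and $\mu_k^\square$ the normalized distributions,

$$\frac V{\langle\gamma_n,1\rangle^2}=\sum_{k=1}^n\frac{\langle\gamma_{k-1}^\square,1\rangle\langle\gamma_{k-1}^0,1\rangle}{\langle\gamma_{k-1},1\rangle^2}\ \frac{\langle\mu_{k-1}^\square,v_k\rangle}{\langle\mu_{k-1},h_{k-1}\rangle^2}.$$

The first ratio is the inflation factor of [11, Proposition 3.5]. It survives every post-processing of the particles, in the local minimax sense.

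Consider finally the smoothing of an additive functional $S_k=\sum_{p\le k}\psi_p(X_{p-1},X_p)$. The target is

$$\Psi=\mathbb E^*S_n,\qquad\text{where}\qquad d\mathbb P^*=\frac{M_n}{\mathbb EM_n}\,d\mathbb P.$$

This includes the derivative of the log-likelihood with respect to a parameter of the weights. Take $\phi=1$ in the definition of $h_k$ and $v_k$, and let $\chi_k=\sqrt{v_k}/h_{k-1}$ and $\bar S_k=S_k-\mathbb E^*S_k$.

**Proposition 5.5.** *Assume that $1/c\le W_k\le c$, that $|\psi_k|\le c$, and that $P(x,\cdot)\le c\,P(x',\cdot)$ for all $x,x'\in E^o$. Then, with constants depending only on $c$,*

$$L=\sum_{k=1}^n\mathbb E^*[\chi_k(X_{k-1})\,|\bar S_{k-1}|]+O(n)\qquad\text{and}\qquad L^{\rm M}=O(n).$$

*If also $\chi_k\ge c'$ and $\operatorname{var}^*(S_k)\ge c'k$ for all $k\le n$, with $c'>0$ independent of $n$, then $L^2$ is of exact order $n^3$ as $n\to\infty$.*

*Proof.* Here $f=M_n(S_n-\Psi)/\mathbb EM_n$. The assumptions give $h_k(x)\le c^3h_k(x')$. Hence $\varrho_k(x,y)=W_k(x,y)h_k(y)/h_{k-1}(x)$ lies in $[c^{-5},c^5]$. Under $P(x,\cdot)$ it has mean one and standard deviation $\chi_k(x)$.

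Under $\mathbb P^*$ the chain has kernels $\varrho_kP$. They satisfy a uniform Doeblin condition, so the chain forgets its past geometrically. Therefore $A_k=\mathbb E^*[S_n\mid X_{1:k}]-\Psi$ equals $\bar S_k+O(1)$.

Let $Y_k=\prod_{p\le k}\varrho_p$ be the density of $\mathbb P^*$ up to time $k$. Then $H_k=Y_kA_k$, and

$$D_k=Y_{k-1}\big[(\varrho_k-1)\,\bar S_{k-1}+O(1)\big].$$

Taking conditional $L^2$ norms and then expectations gives the formula for $L$.

The same identity gives

$$|\bar D_k|\le C\,|\mathbb E[Y_{k-1}\bar S_{k-1}\mid X_{k-1}]|+C\,\mathbb E[Y_{k-1}\mid X_{k-1}].$$

The mean of the first term is $C\operatorname{cov}^*(S_{k-1},\epsilon(X_{k-1}))$ for some sign function $\epsilon$. It is $O(1)$ by geometric forgetting, so $L^{\rm M}=O(n)$.

Finally, $A_k$ is a $\mathbb P^*$-martingale with bounded increments, so $\mathbb E^*\bar S_k^4\le Ck^2$. Hölder's inequality gives

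$$\mathbb E^*|\bar S_k|\ge(\mathbb E^*\bar S_k^2)^{3/2}(\mathbb E^*\bar S_k^4)^{-1/2}.$$

Under the additional assumptions, $\mathbb E^*|\bar S_k|$ is thus of exact order $\sqrt k$, and the last claim follows. ∎

**Remark 5.6.** With $T=nN$ calls and a nonatomic kernel, the local minimax error is then of order $n^2/N$. This is the growth found in [13] for the genealogical estimator. Backward smoothers obtain linear growth, but they use transition densities [12] or coupled simulation [4]. Theorem 4.1 shows that some additional access or assumption is necessary.

The limit $N\to\infty$ is taken first here. Fixed-lag approximations, which are biased, may do better at a given $N$.

## 6. CONCLUSION

For a nonatomic kernel that can only be sampled, a fixed horizon and a bounded functional, the two questions of the Introduction have the same answer. Resampling weights and importance weights, suitably combined, give the local minimax constant $L^2$, and no algorithm gives less. The two representations of [11], in path-space and through a multiplicative functional, describe exactly the information available. The reason is that a nearby Markov kernel can carry a memory of the path in the fine structure of its states.

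Three matters are not settled here. The convergence of $L_j$ to $L$ can be slow, so no practical efficiency is claimed for the generic strata of Section 2. Horizons that grow with the budget are not covered. For smooth kernels, Theorem 4.3 leaves open the range $d\le4sn$, where a transition from $L$ to the classical bound may be expected.
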